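\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,booktabs}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\def\d{\text{d}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\DeclareMathOperator{\Law}{Law}

\begin{document}
\begin{frontmatter}
\title{A short proof that stochastic neural networks approximate families of distributions in the Wasserstein-2 distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the theorem of Xia, Shen, Maini, Gaffney, and Mogilner that neural networks with independent normal weights approximate probability distributions, and input-dependent families of them, in the Wasserstein-2 distance. The network is given by one explicit formula, and its error is controlled by bounded convergence. The proof uses no Gaussian mixtures, no randomization lemma, and no universal approximation theorem. It needs three hidden layers instead of seven, and the target distributions need not have densities.
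\end{abstract}

\begin{highlights}
\item An explicit sum of ramp functions of normal weights approximates any uniformly continuous family of distributions with finite second moments over a bounded set of inputs.
\item One limit both sharpens the ramps and switches off those that do not belong to the given input, so no transition region has to be estimated.
\end{highlights}
\end{frontmatter}

\section{Introduction}

Many problems in uncertainty quantification ask for the distribution of an unknown quantity, such as a reaction rate that varies across a population. A stochastic neural network (SNN) represents such a distribution by drawing its weights afresh from independent normal distributions at each evaluation \cite{blundell,xia2024local}. It is then natural to ask which distributions an SNN can approximate.

Xia, Shen, Maini, Gaffney, and Mogilner \cite{xia2025new} answered this question for the Wasserstein-2 ($W_2$) distance. Their main approximation theorem says that an SNN can approximate any distribution with a sufficiently regular density. It also covers uniformly continuous families $f_{\bm{x}}$ of such distributions, indexed by the input $\bm{x}$ \cite[Section 3 and Appendices E--H]{xia2025new}. The proof builds a network for normal distributions, enlarges it to handle Gaussian mixtures, and approximates a general density by mixtures through Hermite quadrature. Later work extends and applies this theorem \cite{xia2025generalized,xia2025efficient}.

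Shorter arguments are known for related models. For a single distribution, Yang, Li, and Wang \cite{yang} replace the target by a finitely supported measure and send scalar noise along a polygonal path through its atoms; see also \cite{perekrestenko}. For families, the shortest route we know writes the target as a measurable function of the input and of independent noise, by the randomization lemma \cite{kallenberg}. It then approximates that function by a universal approximation theorem such as \cite{leshno}. Versions of this argument appear in \cite{farquhar,sharma,korotin,gazdieva}. A universal approximation theorem is also used for models that output a mixture rather than a sample \cite{agram}. These arguments for families leave the construction of the network to the cited theorem.

In this paper, we write the network down. It is
\begin{equation}
\hat{\bm{y}}_n(\bm{x})=\sum_{k=1}^{K}\sum_{r=1}^{s}\bm{c}_{k,r}\,
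H\Big(n\big(Z_k-n\Delta_k(\bm{x})-t_{k,r}\big)\Big).
\label{network}
\end{equation}
Here, the $Z_k$ are standard normal weights, $H$ is a ramp from $0$ to $1$, and $\Delta_k(\bm{x})$ is the $l^1$ distance from $\bm{x}$ to the $k^{\text{th}}$ cube of a grid. Let $n\to\infty$. For the cube containing $\bm{x}$, the ramps become steps, and their sum samples a prescribed finitely supported distribution. For any other cube, the noise is shifted to $-\infty$, where all ramps vanish.

This paper makes two contributions:
\begin{itemize}
\item We prove the approximation theorem of \cite{xia2025new} directly from Eq.~\eqref{network}, with fewer layers and weaker assumptions.
\item Our proof does not need the Gaussian mixture theorem \cite[Theorem 3.2]{xia2025new}. Since that theorem also asserts uniform convergence of densities, we give it a separate proof of a few lines.
\end{itemize}
The estimates for the training loss in \cite[Section 2]{xia2025new} are independent of the approximation theorem and are not considered here.

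Section~\ref{section2} fixes the definitions. Section~\ref{section3} states the results and shows that they contain those of \cite{xia2025new}. Section~\ref{section4} compares the argument with earlier ones, and Section~\ref{summary} concludes. The theorems are proved in the appendices.

\section{The $W_2$ distance and the SNN model}
\label{section2}

In this section, we define the distance and the class of networks. We write $\|\cdot\|$ for the Euclidean norm and $\rho(t)\coloneqq\max(t,0)$ for the ReLU function. We denote by $\mathcal{P}_2$ the set of probability measures on $\R^{d'}$ with a finite second moment, and we identify a density with its measure.

\begin{definition}
For $\mu,\hat\mu\in\mathcal{P}_2$, the \textbf{$\bm{W_2}$ distance} is
\begin{equation}
W_2(\mu,\hat\mu)\coloneqq\inf\E\big[\|\bm{y}-\hat{\bm{y}}\|^2\big]^{\frac12},
\label{w2}
\end{equation}
where the infimum runs over all jointly defined $\bm{y}\sim\mu$ and $\hat{\bm{y}}\sim\hat\mu$.
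\end{definition}

Apart from Eq.~\eqref{w2}, the only property of $W_2$ that we use is the triangle inequality \cite[Chapter 6]{villani}. We also use that a square-integrable random vector $\bm{y}$ is an $L^2$ limit of random vectors with finitely many values. To see this, round each coordinate toward zero to a multiple of $1/m$, and replace the result by $\bm{0}$ if $\|\bm{y}\|>m$. The error is at most $\|\bm{y}\|$ and tends to zero as $m\to\infty$, so dominated convergence applies.

Next, we recall the model of \cite[Fig.~1]{xia2025new}.

\begin{definition}
An \textbf{SNN} is a feedforward network from $\R^d$ to $\R^{d'}$ with deterministic biases and independent normal weights. Each hidden neuron applies either $\rho$ or the identity, and the output layer is affine. We denote the output at the input $\bm{x}$ by $\hat{\bm{y}}(\bm{x})$ and its distribution by $\hat f_{\bm{x}}$.
\end{definition}

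As in the constructions of \cite{xia2025new}, a weight may have variance zero; Corollary~\ref{cor} shows that this can be avoided. The output of an SNN is square-integrable. It is Lipschitz in $\bm{x}$ with a square-integrable constant, namely the product of the norms of the weight matrices. Hence $\bm{x}\mapsto\hat f_{\bm{x}}$ is continuous in $W_2$, and the $W_2$ distances integrated below are measurable in $\bm{x}$.

\section{An SNN with three hidden layers for approximating a family of distributions}
\label{section3}

In this section, we state the approximation theorem and its consequences. First, we show that a single distribution is close to that of a staircase function of a normal variable.

\begin{lemma}
\label{staircase}
Let $\mu\in\mathcal{P}_2$, $\delta>0$, and $Z\sim\mathcal{N}(0,1)$. There are finitely many $t_r\in\R$ and $\bm{c}_r\in\R^{d'}$ such that
\begin{equation}
\bm{S}\coloneqq\sum_{r=1}^{s}\bm{c}_r\mathbf{1}_{\{Z\geq t_r\}}
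\quad\text{satisfies}\quad W_2\big(\mu,\Law(\bm{S})\big)<\delta .
\end{equation}
\end{lemma}

\begin{proof}
Take $\bm{y}\sim\mu$ and a finite-valued $\bm{q}$ with $\E[\|\bm{y}-\bm{q}\|^2]<\delta^2$. This inequality persists if we reset $\bm{q}$ to $\bm{0}$ on an independent event of sufficiently small positive probability. We may thus assume that $\bm{q}$ takes the values $\bm{y}_0=\bm{0},\bm{y}_1,\dots,\bm{y}_s$ with positive probabilities $p_0,\dots,p_s$. For $r=1,\dots,s$, define $t_r$ and $\bm{c}_r$ by
\begin{equation}
P(Z<t_r)=p_0+\dots+p_{r-1},\qquad \bm{c}_r\coloneqq\bm{y}_r-\bm{y}_{r-1},
\end{equation}
and put $t_0=-\infty$, $t_{s+1}=\infty$. For $r=0,\dots,s$, the event $\{t_r\leq Z<t_{r+1}\}$ has probability $p_r$, and on it $\bm{S}$ telescopes to $\bm{y}_r$. So $\bm{S}$ has the distribution of $\bm{q}$.
\end{proof}

Next, we state the main theorem.

\begin{theorem}
\label{main}
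Let $D\subseteq\R^d$ be bounded, and let $\gamma$ be a Borel probability measure on $D$. Suppose that $\bm{x}\mapsto f_{\bm{x}}$ is a uniformly continuous map from $D$ to $(\mathcal{P}_2,W_2)$. Then, for every $\epsilon>0$, there is an SNN with three hidden layers such that
\begin{equation}
\int_D W_2^2(f_{\bm{x}},\hat f_{\bm{x}})\,\gamma(\d\bm{x})\leq\epsilon .
\label{main_result}
\end{equation}
\end{theorem}

The proof, in \ref{appendixA}, joins one staircase per cube by means of Eq.~\eqref{network}. Two variants follow from the same construction.

\begin{corollary}
\label{cor}
\leavevmode
\begin{enumerate}
\item For every $\mu\in\mathcal{P}_2$ and $\epsilon>0$, there is an SNN with the scalar input $1$, two hidden layers, and a single random weight such that $W_2^2(\mu,\hat f_1)\leq\epsilon$.
\item In Theorem~\ref{main} and in part 1, one may instead require, at the same depth, that every weight have positive variance and that the output have a probability density at every input.
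\end{enumerate}
\end{corollary}

The proof is in \ref{appendixB}. Finally, we state the result on Gaussian mixtures. Let $\varphi_\sigma$ be the density of $\mathcal{N}(\bm{0},\sigma^2I_{d'\times d'})$.

\begin{theorem}
\label{mixture}
Let $f\in\mathcal{P}_2$ be a bounded, uniformly continuous density. There are finite Gaussian mixtures
\begin{equation}
f_\sigma=\sum_{i=1}^{(n_0(\sigma)+1)^{d'}}p_i\,\varphi_\sigma(\cdot-\bm{y}_i),\qquad\sigma>0,
\end{equation}
with $p_i$ and $\bm{y}_i$ depending on $\sigma$, such that $n_0(\sigma)\to\infty$, $\sup|f_\sigma-f|\to0$, and $W_2(f,f_\sigma)\to0$ as $\sigma\to0^+$.
\end{theorem}

The proof is in \ref{appendixC}.

\textbf{Remark:} These statements contain the approximation results of \cite{xia2025new} as follows.
\begin{itemize}
\item \cite[Theorem 3.1 and Corollary 3.1]{xia2025new} are the cases of Theorem~\ref{main} in which each $f_{\bm{x}}$ is a normal distribution or a Gaussian mixture. Their further assumptions on grids, means, and covariances are not needed.
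\item \cite[Theorem 3.2]{xia2025new} follows from Theorem~\ref{mixture}. The approximation of one distribution by an SNN, deduced there after that theorem, follows from Corollary~\ref{cor}. No assumption on derivatives is needed.
\item The result for general families in \cite[Appendix H]{xia2025new} follows from Theorem~\ref{main}. The growth condition imposed there on the parameters of the approximating mixtures is not needed.
\end{itemize}
Our assumption of a finite second moment is also used in \cite[Appendix G]{xia2025new}. It is necessary, because a measure at finite $W_2$ distance from the output of an SNN, or from a finite Gaussian mixture, lies in $\mathcal{P}_2$.

\section{Comparison with earlier proofs}
\label{section4}

In this section, we say which ideas are borrowed and which steps are removed.

The grid of cubes, and the comparison of a normal weight with its quantiles, come from \cite[Appendices E and F]{xia2025new}. The passage to a finitely supported measure generated from scalar noise is the idea of \cite[Section 3.1]{yang}, the closest earlier construction. Part 1 of Corollary~\ref{cor} is essentially a qualitative form of their result. Ramps made of two ReLUs are standard. So is the use of a large offset to silence a neuron, which \cite[Appendix F]{xia2025new} combines with an approximate indicator of a cube.

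The simplification lies in two choices. First, each sampler is a telescoping sum of bounded ramps that vanishes near $-\infty$. Second, it is switched off by subtracting a multiple of the \emph{distance} to its cube from the noise. One ReLU layer computes this distance exactly, so we never build an indicator of a cube or multiply a sample by one. The output is bounded uniformly in $n$, so its values between the steps need no analysis. Table~\ref{tab} lists the steps of each approach.

\begin{table}[h]
\centering
\footnotesize
\caption{Steps needed to obtain approximation in the $W_2$ distance.}
\label{tab}
\begin{tabular}{p{0.24\linewidth}p{0.68\linewidth}}
\toprule
Approach & Steps\\
\midrule
Gaussian mixtures \cite{xia2025new} & Grid; approximate indicators of cubes; selection of a mixture component; a coupling lemma for mixtures; mollification; Hermite interpolation estimates; moment and tail estimates.\\[3pt]
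Generator function, as in \cite{sharma,korotin,gazdieva} & Randomization lemma; passage from a measurable generator to a continuous one; multivariate universal approximation theorem; control outside a compact set. For an SNN, the noise must also be produced by weights.\\[3pt]
Polygonal path \cite{yang} (one distribution) & Finitely supported approximation; transition intervals of prescribed mass; representation of the path by a network; an explicit coupling.\\[3pt]
This paper & Grid; finitely supported approximation; bounded convergence in Eq.~\eqref{network}. For one distribution, the grid is omitted.\\
\bottomrule
\end{tabular}
\end{table}

The other approaches yield more in directions that the theorem does not address. The generator approach allows discontinuous dependence on $\bm{x}$, and \cite{yang} gives rates in terms of width and depth.

The hidden layers of our network have widths $2dK+1$, $K$, and $2sK$. As in \cite{xia2025new}, the widths are thus at most linear in the dimensions once $K$ and $s$ are fixed. In both constructions, $K$ and $s$ depend on the target and the accuracy, and they may be very large in high dimensions. Our $s$ counts steps, whereas in \cite{xia2025new} it counts Gaussian components.

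\section{Summary and conclusions}
\label{summary}

We proved the $W_2$ approximation theorem for SNNs by writing down a network with three hidden layers and letting one parameter tend to infinity. The argument applies to every uniformly continuous family of distributions with finite second moments over a bounded set, including discrete and singular distributions.

The construction uses large weights, and it does not show that training will find such a network. It would be useful to know how the attainable error depends on the width when the means and variances of the weights are bounded.

\appendix

\section{Proof of Theorem~\ref{main}}
\label{appendixA}

\emph{Cubes and staircases.} Put $\delta\coloneqq\sqrt{\epsilon}/4$. Choose $h>0$ such that $W_2(f_{\bm{x}},f_{\tilde{\bm{x}}})\leq\delta$ whenever $\bm{x},\tilde{\bm{x}}\in D$ and $\|\bm{x}-\tilde{\bm{x}}\|\leq\sqrt{d}\,h$. Cut $\R^d$ into closed cubes along the hyperplanes $\{x^j=a+mh\}$, where $j=1,\dots,d$ and $m\in\mathbb{Z}$. Each marginal of $\gamma$ has at most countably many atoms, so we can choose $a\in\R$ such that all these hyperplanes are $\gamma$-null.

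Let $Q_k=\prod_{j=1}^d[a_k^j,a_k^j+h]$, $k=1,\dots,K$, be the cubes that meet the bounded set $D$. Then $\gamma$-almost every $\bm{x}$ lies in exactly one of them, whose index we call $k(\bm{x})$. Pick $\bm{x}_k\in Q_k\cap D$, and let $Z_1,\dots,Z_K$ be independent standard normal variables. Lemma~\ref{staircase}, applied to $f_{\bm{x}_k}$, and the triangle inequality give
\begin{equation}
\bm{S}_k=\sum_{r=1}^s\bm{c}_{k,r}\mathbf{1}_{\{Z_k\geq t_{k,r}\}},\qquad
W_2\big(f_{\bm{x}},\Law(\bm{S}_k)\big)\leq2\delta\quad\forall\bm{x}\in Q_k\cap D.
\label{local}
\end{equation}
We have added zero terms so that $s$ is the same for all $k$.

\emph{The network.} Define
\begin{equation}
\begin{aligned}
\Delta_k(\bm{x})&\coloneqq\sum_{j=1}^d\big(\rho(a_k^j-x^j)+\rho(x^j-a_k^j-h)\big),\\
H(t)&\coloneqq\rho(t+1)-\rho(t).
\end{aligned}
\label{pieces}
\end{equation}
The function $\Delta_k$ is zero on $Q_k$ and positive elsewhere. The function $H$ takes values in $[0,1]$, equals $0$ for $t\leq-1$, and equals $1$ for $t\geq0$. For each $n\geq1$, Eq.~\eqref{network} is the output of an SNN with the following hidden layers.
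\begin{enumerate}
\item The first layer contains the $2dK$ ReLU terms of $\Delta_1,\dots,\Delta_K$, and a constant neuron with zero weights and bias $1$.
\item The second layer contains the linear neurons $T_k=Z_k\cdot1-n\Delta_k(\bm{x})$. Here, $Z_k$ is the weight from the constant neuron to $T_k$.
\item The third layer contains $\rho(nT_k-nt_{k,r}+1)$ and $\rho(nT_k-nt_{k,r})$. They enter the output with the weights $\bm{c}_{k,r}$ and $-\bm{c}_{k,r}$, respectively.
\end{enumerate}
Each $Z_k$ sits on a single edge, and all other weights and all biases are deterministic.

\emph{The limit.} Fix an $\bm{x}$ that lies in exactly one cube, and fix the values of $Z_1,\dots,Z_K$. If $k=k(\bm{x})$, then $T_k=Z_k$. Otherwise, $T_k\to-\infty$ as $n\to\infty$. Therefore,
\begin{equation}
\lim_{n\to\infty}H\big(n(T_k-t_{k,r})\big)=
\begin{cases}
\mathbf{1}_{\{Z_k\geq t_{k,r}\}},&k=k(\bm{x}),\\
0,&k\neq k(\bm{x}),
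\end{cases}
\end{equation}
and so $\hat{\bm{y}}_n(\bm{x})\to\bm{S}_{k(\bm{x})}$. Both vectors have norm at most $\sum_{k,r}\|\bm{c}_{k,r}\|$, which does not depend on $n$. By bounded convergence,
\begin{equation}
e_n\coloneqq\int_D\E\big[\|\hat{\bm{y}}_n(\bm{x})-\bm{S}_{k(\bm{x})}\|^2\big]\gamma(\d\bm{x})\longrightarrow0 .
\end{equation}
Let $\hat f_{\bm{x}}$ be the distribution of $\hat{\bm{y}}_n(\bm{x})$. The triangle inequality through $\Law(\bm{S}_{k(\bm{x})})$, together with Eqs.~\eqref{w2} and \eqref{local}, gives
\begin{equation}
\int_DW_2^2(f_{\bm{x}},\hat f_{\bm{x}})\,\gamma(\d\bm{x})\leq2(2\delta)^2+2e_n=\frac{\epsilon}{2}+2e_n .
\end{equation}
This is at most $\epsilon$ for large $n$. \qed

\section{Proof of Corollary~\ref{cor}}
\label{appendixB}

For part 1, take $D=\{1\}$ and $f_1=\mu$ in \ref{appendixA}. Then $K=1$ and $\Delta_1(1)=0$. The input itself can serve as the constant neuron, so the first hidden layer can be deleted.

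For part 2, we use a small-variance perturbation, as in \cite{foong}. Start from a network that achieves the bound $\epsilon/4$. Append to its last hidden layer a linear neuron with bias $1$ and zero incoming and outgoing weights. Then add $\eta\xi_w$ to every weight $w$, including the zero weights. Here, $0<\eta\leq1$, and the $\xi_w$ are standard normal variables independent of each other and of the $Z_k$. The result is an SNN, with output $\hat{\bm{y}}^\eta(\bm{x})$, in which every weight has positive variance.

As $\eta\to0$, we have $\hat{\bm{y}}^\eta(\bm{x})\to\hat{\bm{y}}(\bm{x})$ for every realization. Since $D$ is bounded, the norms of both outputs are bounded by a polynomial in the $|Z_k|$ and $|\xi_w|$ that does not depend on $\eta$ or on $\bm{x}\in D$. By dominated convergence,
\begin{equation}
\int_D\E\big[\|\hat{\bm{y}}^\eta(\bm{x})-\hat{\bm{y}}(\bm{x})\|^2\big]\gamma(\d\bm{x})\leq\frac{\epsilon}{4}
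\end{equation}
for small $\eta$. The triangle inequality then gives the bound $\epsilon$ for the new network.

Finally, let $\bm{v}$ be the vector of values in the last hidden layer. Given the preceding layer, the appended neuron is normal with mean $1$, possibly with variance zero. Hence $\bm{v}\neq\bm{0}$ almost surely. Given $\bm{v}$, the output is normal with the nonsingular covariance $\eta^2\|\bm{v}\|^2I_{d'\times d'}$. It therefore lies in any fixed Lebesgue-null set with probability zero, so it has a density. \qed

\section{Proof of Theorem~\ref{mixture}}
\label{appendixC}

We follow the classical pattern of discretizing and mollifying; compare \cite{nguyen,agram}. Let $\bm{y}\sim f$, and choose a finite-valued $\bm{q}$ with $\E[\|\bm{y}-\bm{q}\|^2]^{1/2}\leq\sigma^{d'+2}$. Let $\bm{Z}\sim\mathcal{N}(\bm{0},I_{d'\times d'})$ be independent of $(\bm{y},\bm{q})$. The density of $\bm{q}+\sigma\bm{Z}$ is the finite mixture $f_\sigma(\bm{u})\coloneqq\E[\varphi_\sigma(\bm{u}-\bm{q})]$. By Eq.~\eqref{w2},
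\begin{equation}
W_2(f,f_\sigma)\leq\sigma^{d'+2}+\sigma\sqrt{d'}\longrightarrow0 .
\end{equation}

The function $\varphi_\sigma$ is Lipschitz with constant $L\sigma^{-d'-1}$, where $L\coloneqq\sup\|\nabla\varphi_1\|$. Hence $f_\sigma(\bm{u})$ differs by at most $L\sigma$ from
\begin{equation}
\E[\varphi_\sigma(\bm{u}-\bm{y})]=\E[f(\bm{u}-\sigma\bm{Z})].
\end{equation}
Let $\omega$ be the modulus of continuity of $f$. It is bounded and tends to zero at zero. By bounded convergence,
\begin{equation}
\sup_{\bm{u}}|f_\sigma(\bm{u})-f(\bm{u})|\leq L\sigma+\E\big[\omega(\sigma\|\bm{Z}\|)\big]\longrightarrow0 .
\end{equation}
Splitting one component into identical copies does not change $f_\sigma$. We can thus make the number of components equal to $(n_0(\sigma)+1)^{d'}$ for an integer $n_0(\sigma)\geq1/\sigma$. \qed

\end{document}
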